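# The Possible Sample Complexities of Inverse Reinforcement Learning with Restricted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The *feasible reward set* of an inverse reinforcement learning (IRL) problem collects the rewards under which an expert is optimal. When every bounded reward is admissible, it can be estimated to Hausdorff accuracy $\epsilon$ with order $\epsilon^{-2}$ samples from a generative model. We ask which rates become possible when the rewards are restricted to a linear or polyhedral class, and we determine all of them. With time-inhomogeneous transitions there are three: no samples are needed, the minimax sample complexity is $\Theta(\epsilon^{-2}\log(1/\delta))$, or learning is impossible. The reason is that a feasible set that is continuous in the transition model is automatically Lipschitz. We give a necessary and sufficient condition for this to happen. With time-homogeneous transitions, the additional rates are exactly $\Theta(\epsilon^{-\alpha}\log(1/\delta))$ for rational $\alpha>2$. Each of them occurs with two states, two actions, and two reward parameters.

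## 1. Introduction

*Inverse reinforcement learning* (IRL) looks for a reward function that explains the behavior of an expert. Many rewards do so (Ng & Russell, 2000), and one response to this ambiguity is to estimate all of them, that is, the *feasible reward set* (Metelli et al., 2021; Lindner et al., 2022).

Metelli et al. (2023) proved that this set is Lipschitz in the transition model with respect to the Hausdorff distance. For $S$ states, $A$ actions, and horizon $H$, they showed that estimating it takes $\widetilde\Theta\big(\frac{H^3SA}{\epsilon^2}(S+\log\frac1\delta)\big)$ samples, and a factor $H$ fewer if the transitions are time-homogeneous.

These results allow every bounded reward. Applications usually assume more: the reward depends on the state alone, does not change over time, or is linear in given features. Metelli et al. (2023, Section 3.2) showed by examples that such restrictions can make the feasible set jump, and left open which restrictions keep it Lipschitz.

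Between a Lipschitz set and one that jumps there is room for sets that can be learned, but slowly. This suggests a question that, to our knowledge, has not been asked: *which sample complexities can a restricted reward class have?*

**Contributions** We answer this question for all polyhedral reward classes and all experts.

- We introduce the *bonus condition*. Over time-inhomogeneous transition models, we prove that it is equivalent both to continuity and to Lipschitz continuity of the feasible set. We use it to classify state-only, time-homogeneous, and feature-based rewards (Section 3).
- We show that every class has a well-defined sample complexity *exponent*, attained by uniform sampling whenever learning is possible (Section 4).
- We find the exponents that occur. They are $\{0,2,\infty\}$ for time-inhomogeneous transitions and $\{0,\infty\}\cup(\mathbb Q\cap[2,\infty))$ for time-homogeneous ones. We also show that exponent $2$ can come with a constant exponential in $H$ (Section 5).

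Full proofs are in Appendices A–C.

## 2. Preliminaries

**Mathematical Background** We write $[n]=\{1,\dots,n\}$, and $\Delta^{\mathcal X}$ for the probability simplex over a finite set $\mathcal X$. Polytopes are convex and compact. The Hausdorff distance induced by $\|\cdot\|_\infty$ is denoted by $\mathcal H$. For nonempty compact convex sets,

$$\mathcal H(\mathcal Y,\mathcal Y')=\max_{\|c\|_1\le1}\Big|\max_{y\in\mathcal Y}\langle c,y\rangle-\max_{y\in\mathcal Y'}\langle c,y\rangle\Big|. \tag{1}$$

**Transition Models** Fix finite sets $\mathcal S,\mathcal A$ of sizes $S,A\ge2$ and a horizon $H\ge2$. A *row* is a triple $i=(s,a,h)\in\mathcal I:=\mathcal S\times\mathcal A\times[H-1]$. A transition model assigns to each row a distribution $p_i=p_h(\cdot|s,a)$.

We denote by $\mathcal P=(\Delta^{\mathcal S})^{\mathcal I}$ the set of time-inhomogeneous models. The subset $\mathcal P_{\rm hom}$ contains those for which $p_h$ does not depend on $h$. A model is *positive* if all its entries are.

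**Value Functions and Optimality** Fix an expert's policy $\pi^E$, possibly stochastic and time-dependent. For a model $p$ and a reward $r\in\mathbb R^{\mathcal S\times\mathcal A\times[H]}$, the expert's value functions are given by $Q_H=r_H$ and

$$V_h(s)=\sum_a\pi_h^E(a|s)Q_h(s,a),\qquad Q_h(s,a)=r_h(s,a)+\langle p_h(\cdot|s,a),V_{h+1}\rangle\quad(h<H).$$

The expert is *optimal for* $(p,r)$ if $Q_h(s,a)\le V_h(s)$ for all $(s,a,h)$.

**Restricted Feasible Reward Sets** A *reward class* is a polytope $\mathcal C\subseteq[-1,1]^{\mathcal S\times\mathcal A\times[H]}$ containing $0$. It is *linear* if it is the intersection of the cube with a subspace. We define

$$\mathcal R_p:=\{r\in\mathcal C:\pi^E\text{ is optimal for }(p,r)\},\qquad D(p,q):=\mathcal H(\mathcal R_p,\mathcal R_q).$$

Each $\mathcal R_p$ is a polytope containing $0$. When $\mathcal C$ is the whole cube, these are the feasible set and the distance of Metelli et al. (2023).

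## 3. Lipschitz Framework for Restricted Rewards

This section characterizes the pairs $(\mathcal C,\pi^E)$ for which $p\mapsto\mathcal R_p$ is Lipschitz on $\mathcal P$.

### 3.1 Main Result

Moving some probability in row $j$ towards a better state acts like a bonus on the triple $j$. Moving it towards a worse state acts like a penalty. The next definition asks that the class be able to offset either effect. We write $\mathbf 1_j$ for the reward equal to $1$ at $j$ and $0$ elsewhere.

**Definition 3.1 (Bonus Condition).** The pair $(\mathcal C,\pi^E)$ satisfies the *bonus condition* if the following holds for every $p\in\mathcal P$, row $j=(s,a,h)$, and sign $\sigma\in\{-1,1\}$. If the value function of some $r\in\mathcal R_p$ satisfies

$$\sigma\big(V_{h+1}(s')-\langle p_j,V_{h+1}\rangle\big)>0\quad\text{for some }s'\in\mathcal S,$$

then $\pi^E$ is optimal for $(p,\,r'+\sigma\kappa\mathbf 1_j)$ for some $r'\in\mathcal C$ and $\kappa>0$.

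**Theorem 3.2 (Continuity Implies Lipschitz Continuity).** *For every reward class and every expert, the following are equivalent:*

1. *the bonus condition holds;*
2. *$p\mapsto\mathcal R_p$ is continuous on $\mathcal P$ with respect to $\mathcal H$;*
3. *there is $L<\infty$ such that $D(p,q)\le L\sum_{i\in\mathcal I}\|p_i-q_i\|_1$ for all $p,q\in\mathcal P$.*

The bonus condition is purely qualitative. It involves one model and one row at a time, and puts no lower bound on $\kappa$. Nevertheless, it gives a single Lipschitz constant on all of $\mathcal P$, including the boundary.

This implication is false for general linear inequalities with polynomial coefficients. Section 5 shows that it already fails on $\mathcal P_{\rm hom}$.

### 3.2 Sketch of the Proof

We treat $(r,Q,V)$ as one variable in a fixed polytope. Each row $p_i$ then appears in exactly one Bellman equation. The sensitivity of $\mathcal R_p$ to that row is controlled by the Lagrange multiplier of the equation times the vector of temporal-difference errors at the row.

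Multipliers can be unbounded, but we prove that they are uniformly bounded on the rows where this vector is nonzero. If they were not, one rescaling would produce a linear functional that rules out certain bonuses. A second rescaling, by the largest temporal-difference error of the relevant sign, would produce a feasible reward that requires one of those bonuses. Since the rows can be chosen independently, both objects fit into a single transition model. This contradicts Definition 3.1.

### 3.3 Examples

By Theorem 5.1 below, the bonus condition is also equivalent to learnability over $\mathcal P$. The following claims are proved in Appendix B.

**Example 3.1 (State-only reward $r_h(s)$).** The bonus condition fails for every expert.

**Example 3.2 (Time-homogeneous reward $r(s,a)$).** The bonus condition holds if and only if the expert is deterministic and time-homogeneous.

**Example 3.3 (Linear reward $\langle\phi_h(s,a),\theta_h\rangle$).** Let $\mathcal C$ be the linear class defined by $r_h\in\mathcal L_h$ for all $h$. Suppose that each subspace $\mathcal L_h$ contains a nonconstant function of the state alone, and that the expert is deterministic. The bonus condition holds if and only if the expert is *strictly separable*: for every $h<H$, some $g_h\in\mathcal L_h$ satisfies

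$$g_h(s,\pi_h^E(s))>g_h(s,a)\qquad\text{for all }s\text{ and all }a\ne\pi_h^E(s).$$

## 4. PAC Framework for Restricted Rewards

We now define the sample complexity of a class and reduce it to a modulus of continuity. Throughout, $\mathcal M$ is either $\mathcal P$ or $\mathcal P_{\rm hom}$.

### 4.1 PAC Requirement

An algorithm knows $\mathcal C$, $\mathcal M$, and $\pi^E$. Knowledge of the expert is also the main setting of Metelli et al. (2023). The algorithm adaptively selects rows $i$ and observes independent samples from $p_i$. After an almost surely finite number $\tau$ of queries, it returns any nonempty compact set $\widehat{\mathcal R}$.

The algorithm is *$(\epsilon,\delta)$-PAC* if $\mathbb P_p(\mathcal H(\widehat{\mathcal R},\mathcal R_p)\le\epsilon)\ge1-\delta$ for all $p\in\mathcal M$. Let $N(\epsilon,\delta)$ be the infimum of $\sup_{p\in\mathcal M}\mathbb E_p[\tau]$ over these algorithms.

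**Definition 4.1 (Exponent).** The pair $(\mathcal C,\pi^E)$ has, on $\mathcal M$:

- *exponent $0$* if $\mathcal R_p$ does not depend on $p\in\mathcal M$, so that no samples are needed;
- *exponent $\alpha\in(0,\infty)$* if $N(\epsilon,\delta)=\Theta(\epsilon^{-\alpha}\log(1/\delta))$, uniformly over small $\epsilon$ and $\delta\le1/8$;
- *exponent $\infty$* if, for some $\epsilon>0$, no algorithm is $(\epsilon,\delta)$-PAC for any $\delta<1/2$.

The constants in $\Theta(\cdot)$ may depend on $\mathcal C,\pi^E,S,A,H$.

### 4.2 Existence of the Exponent

Following the Hellinger modulus approach of Donoho & Liu (1991), define

$$\varrho(p,q):=\max_{i,s'}\Big|\sqrt{p_i(s')}-\sqrt{q_i(s')}\Big|,\qquad \eta(\epsilon):=\inf\{\varrho(p,q):p,q\in\mathcal M,\ D(p,q)>\epsilon\}.$$

**Theorem 4.2 (Existence of the Exponent).** *If $p\mapsto\mathcal R_p$ is discontinuous on $\mathcal M$, the exponent is $\infty$. If it is continuous and nonconstant, then for small $\epsilon$ and $\delta\le1/8$,*

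$$\frac{\log(1/(4\delta))}{S\,\eta(4\epsilon)^2}\ \le\ N(\epsilon,\delta)\ \le\ SAH\left\lceil\frac{\log(2S^2AH/\delta)}{\eta(\epsilon)^2}\right\rceil. \tag{2}$$

*In that case $\eta(\epsilon)=\Theta(\epsilon^{\alpha/2})$ for a rational $\alpha\ge2$, and the exponent is $\alpha$.*

The upper bound is achieved by sampling uniformly and returning the feasible set of the empirical model. This is the US-IRL strategy analyzed by Metelli et al. (2023), with a different sample size.

## 5. Attainable Exponents

Theorem 4.2 limits the possible exponents. This section determines which of them occur.

### 5.1 Main Result

**Theorem 5.1 (Attainable Exponents).** *As $S,A,H$, the reward class, and the expert vary, the following hold.*

- *For time-inhomogeneous transitions, the set of exponents is $\{0,2,\infty\}$. The exponent is finite if and only if the bonus condition holds.*
- *For time-homogeneous transitions, the set of exponents is $\{0,\infty\}\cup(\mathbb Q\cap[2,\infty))$. For all integers $m\ge b\ge1$, exponent $2m/b$ is attained by a two-dimensional linear class with $S=A=2$, $H=2m+b+2$, and an expert who always plays the same action.*

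For unrestricted rewards, knowing that the transitions are time-homogeneous saves a factor $H$. For restricted rewards, it can decide whether learning is possible. Indeed, a class with exponent $2<\alpha<\infty$ on $\mathcal P_{\rm hom}$ is not Lipschitz, so it is unlearnable on $\mathcal P$.

The horizon can also enter the exponent itself. Taking $b=1$ gives, for every odd $H\ge5$, a class with two parameters whose sample complexity is $\Theta(\epsilon^{-(H-3)}\log(1/\delta))$.

Our proof of Theorem 3.2 gives no explicit value for $L$. The next result shows that no bound polynomial in $S,A,H$ exists, even for well-scaled features.

**Proposition 5.2 (Exponential Constant).** *Let $\mathcal S=\{1,2,3\}$, $\mathcal A=\{a_0,a_1\}$, and $H\ge3$. Let the expert always play $a_0$, and consider the linear class*

$$r_h(s,a)=x_h\big(2\cdot\mathbb 1\{s=2\}-\mathbb 1\{a=a_1\}\big)+y_h\,\mathbb 1\{s=3\}.$$

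*Its exponent on $\mathcal P$ is $2$, and $N(\epsilon,\delta)\ge4^{H-4}\epsilon^{-2}\log(1/(4\delta))$ for all $\epsilon,\delta<1/4$.*

### 5.2 Sketch of the Proof

**Time-Inhomogeneous Case** By Theorem 3.2, a continuous feasible set is Lipschitz. Theorem 4.2 then leaves only the three stated exponents.

**Time-Homogeneous Case** One distribution now enters the Bellman equations of every stage, so the rewards can make the values depend on chosen powers of a transition probability. We build a class whose feasible set is a triangle with one moving side. Near a deterministic model, the slope of that side is approximately

$$\frac{\mu^{2m+b}}{t^2+\mu^{2m}},$$

where $\mu$ and $t^2$ are small transition probabilities. This function is continuous. However, it drops by about $\mu^b/2$ when $t^2$ goes from $0$ to $\mu^{2m}$. Detecting the drop takes order $\mu^{-2m}$ samples, and setting $\epsilon\approx\mu^b$ gives exponent $2m/b$. A Hölder estimate on all of $\mathcal P_{\rm hom}$ shows that no other pair of models is harder.

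## 6. Related Works

**Estimating the Feasible Reward Set** The closest work is Metelli et al. (2023), from which we take the setting and the metric. It builds on Metelli et al. (2021) and Lindner et al. (2022). Its state-only and time-homogeneous counterexamples each concern one small instance, and Examples 3.1 and 3.2 extend them to classifications of all experts. Zhao et al. (2023) estimate a parametrization of the unrestricted set under weaker metrics.

**Structured Rewards** Lazzati et al. (2024) study feasible sets in linear MDPs. For a known expert, they give an upper bound of order $\epsilon^{-2}$. Their result uses a visitation-weighted distance and optimality from an initial distribution, so it is not comparable with ours. Schlaginhaufen & Kamgarpour (2026) obtain fast rates for a single estimator in regularized IRL with linear rewards. Tercan et al. (2026) bound the error caused by state aggregation in maximum-entropy IRL. These works do not classify reward classes by the cost of learning their feasible sets.

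**Parametric Linear Systems** A set-valued map with a convex polyhedral graph is Lipschitz on its domain (Walkup & Wets, 1969). The graph of $p\mapsto\mathcal R_p$ is generally not polyhedral, because $p$ changes the constraint matrix. For such perturbations, Wets (1985) surveys conditions for continuity. Robinson (1975) and Mehlitz & Minchenko (2020) derive Lipschitz-type estimates from constraint qualifications.

Proving stability by bounding multipliers is standard in this literature. The new step here is Lemma A.3, which obtains the needed bound from a condition that is also necessary for continuity. Theorem 4.2 combines two classical tools, Hellinger moduli and Puiseux expansions.

## 7. Conclusions and Open Questions

We determined every possible dependence on $\epsilon$ and $\delta$ for learning the feasible set of a polyhedral reward class. Time-inhomogeneous transitions allow only one nontrivial finite exponent, whereas time-homogeneous transitions allow all rational exponents from $2$ upward.

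**Size of the Exponent** Our construction reaches $H-3$ with two states. How large can a finite exponent be for given $S,A,H$?

**Fully Time-Homogeneous Problems** Our slow classes use stage-dependent features. Do intermediate exponents remain when the rewards are also time-homogeneous?

**Deciding Learnability** In Example 3.3, the bonus condition reduces to linear programming. What is the computational complexity of checking it in general?

## References

- Basu, S., Pollack, R., and Roy, M.-F. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- Donoho, D. L. and Liu, R. C. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Lazzati, F., Mutti, M., and Metelli, A. M. How does inverse RL scale to large state spaces? A provably efficient approach. *NeurIPS*, 2024. arXiv:2406.03812.
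- Lindner, D., Krause, A., and Ramponi, G. Active exploration for inverse reinforcement learning. *NeurIPS*, 2022.
- Mehlitz, P. and Minchenko, L. I. R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization. arXiv:2005.06768, 2020.
- Metelli, A. M., Ramponi, G., Concetti, A., and Restelli, M. Provably efficient learning of transferable rewards. *ICML*, 2021.
- Metelli, A. M., Lazzati, F., and Restelli, M. Towards theoretical understanding of inverse reinforcement learning. *ICML*, 2023. arXiv:2304.12966.
- Ng, A. Y. and Russell, S. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- Robinson, S. M. Stability theory for systems of inequalities. Part I: Linear systems. *SIAM Journal on Numerical Analysis*, 12, 1975.
- Schlaginhaufen, A. and Kamgarpour, M. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
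- Tercan, A., Shehab, M. L., and Ozay, N. Inverse reinforcement learning under state abstractions. arXiv:2612.20165, 2026.
- Walkup, D. W. and Wets, R. J.-B. A Lipschitzian characterization of convex polyhedra. *Proceedings of the AMS*, 23, 1969.
- Wets, R. J.-B. On the continuity of the value of a linear program and of related polyhedral-valued multifunctions. *Mathematical Programming Study*, 24, 1985.
- Zhao, L., Wang, M., and Bai, Y. Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. arXiv:2312.00054, 2023.

## A. Proofs

### A.1 Proofs of Section 3

Let $Z$ be the polytope of triples $z=(r,Q,V)$ such that:

- $r\in\mathcal C$, the entries of $Q$ and $V$ lie in $[-H,H]$, and $Q_H=r_H$;
- $Q_h(s,a)\le V_h(s)$ for all $(s,a,h)$, with equality whenever $\pi_h^E(a|s)>0$.

This polytope does not depend on $p$. For a row $i=(s,a,h)$, define the linear map $X_i$, with values in $\mathbb R^{\mathcal S}$, by

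$$(X_iz)(s'):=r_h(s,a)+V_{h+1}(s')-Q_h(s,a).$$

On $Z$ we have $\|X_iz\|_\infty\le3H$. Set

$$F(p):=\{z\in Z:\langle p_i,X_iz\rangle=0\text{ for all }i\in\mathcal I\}.$$

These equalities are the Bellman equations. Thus $(r,Q,V)\in F(p)$ exactly when $r\in\mathcal R_p$ and $Q,V$ are its value functions. In that case, $(X_iz)(s')=V_{h+1}(s')-\langle p_i,V_{h+1}\rangle$.

More generally, for any $w=(r',Q,V)\in Z$, the expert is optimal for $\big(p,\ r'-\sum_i\langle p_i,X_iw\rangle\mathbf 1_i\big)$, with value functions $Q,V$.

Conversely, suppose that the expert is optimal for $(p,r'+\sigma\kappa\mathbf 1_j)$ with $r'\in\mathcal C$. Since $0\in\mathcal C$, we can scale $(r',\kappa)$ down until the value functions lie in $[-H,H]$. This gives $w\in Z$ with $\langle p_i,X_iw\rangle=-\sigma\kappa\,\mathbb 1\{i=j\}$.

The bonus condition is therefore equivalent to the following statement, for all $p,j,\sigma$:

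> **(B)** If $z\in F(p)$ and $\sigma X_jz$ has a positive entry, then some $w\in Z$ satisfies $\sigma\langle p_j,X_jw\rangle<0$ and $\langle p_i,X_iw\rangle=0$ for all $i\ne j$.

**Lemma A.1.** *If $p\mapsto\mathcal R_p$ is continuous on $\mathcal P$, then (B) holds.*

*Proof.* Let $z\in F(p)$ and $\sigma(X_jz)(s')>0$. Obtain $p^t$ from $p$ by replacing row $j$ with $(1-t)p_j+te_{s'}$, where $e_{s'}$ is the point mass at $s'$. The feasible set is continuous in $p$, and the value functions are continuous in $(p,r)$. Hence there are $z^t\in F(p^t)$ with $z^t\to z$ as $t\downarrow0$. For small $t>0$,

$$\sigma\langle p_j,X_jz^t\rangle=-\frac{t}{1-t}\,\sigma(X_jz^t)(s')<0.$$

The other rows are unchanged, so we can take $w=z^t$. ∎

**Lemma A.2.** *Assume (B). If $p,q\in\mathcal P$ differ only in row $j$ and $p^t:=p+t(q-p)$, then $t\mapsto\mathcal R_{p^t}$ is continuous on $[0,1]$.*

*Proof.* Since $p$ and $q$ are arbitrary, it suffices to consider $t\downarrow0$. The set $Z$ is compact and $F$ has a closed graph, so $\sup_{z\in F(p^t)}\operatorname{dist}(z,F(p))\to0$.

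For the other direction, fix $z\in F(p)$ and put $u=\langle q_j,X_jz\rangle$. Then $\langle p_j^t,X_jz\rangle=tu$. If $u=0$, we have $z\in F(p^t)$ for all $t$.

Otherwise, apply (B) with $\sigma=\operatorname{sign}(u)$ to obtain $w$. The numbers $b_t:=-\sigma\langle p_j^t,X_jw\rangle$ tend to $b_0>0$. For small $t$, the point

$$z^t:=\frac{b_tz+t|u|w}{b_t+t|u|}$$

belongs to $F(p^t)$, and $z^t\to z$. Applying this to the finitely many vertices of $F(p)$ and using convexity gives $\sup_{z\in F(p)}\operatorname{dist}(z,F(p^t))\to0$. ∎

Let $c$ be a vector supported on the reward coordinates, with $\|c\|_1\le1$. Define

$$\varphi_c(p):=\max_{z\in F(p)}\langle c,z\rangle,$$

which is the support function of $\mathcal R_p$. By linear programming duality, there is a *multiplier* $\lambda\in\mathbb R^{\mathcal I}$ such that

$$\langle c,w\rangle+\sum_{i\in\mathcal I}\lambda_i\langle p_i,X_iw\rangle\le\varphi_c(p)\qquad\text{for all }w\in Z. \tag{3}$$

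**Lemma A.3.** *Assume (B). There is $\Lambda<\infty$ such that, for every positive $p$, every $c$ as above, every $\lambda$ satisfying (3), and every maximizer $z\in F(p)$ of $\langle c,\cdot\rangle$,*

$$X_iz\ne0\quad\Longrightarrow\quad|\lambda_i|\le\Lambda.$$

*Proof.* Suppose not, and take a sequence $(p^k,c^k,\lambda^k,z^k)$ violating the claim with $\Lambda=k$. We will use twice that a finitely generated cone is closed.

**Step 1: Choice of a Subsequence** After passing to a subsequence, we may assume the following.

- The models $p^k$ converge to some $p^*\in\mathcal P$.
- The normal cone $\mathcal N:=\{n:\langle n,w-z^k\rangle\le0\ \forall w\in Z\}$ does not depend on $k$. This is possible because a polytope has finitely many normal cones.
- The sign, in $\{-1,0,1\}$, of each entry $(X_iz^k)(s')$ does not depend on $k$. In particular, $T:=\{i:X_iz^k\ne0\}$ is fixed.
- There are fixed $\sigma_i\in\{-1,1\}$ with $\sigma_i\lambda_i^k\ge0$ for all $i$ and $k$.
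- We have $M_k:=\max_{i\in T}|\lambda_i^k|\to\infty$, and $\lambda_i^k/M_k\to\lambda_i^*$ for each $i\in T$.

The set $J:=\{i\in T:\lambda_i^*\ne0\}$ is nonempty. We will build a model $\widetilde p$ at which (B) fails, choosing its rows separately on $J$, on $\mathcal I\setminus T$, and on $T\setminus J$. For $i\in J$, set $\widetilde p_i:=p_i^*$.

**Step 2: Limit of the Multipliers** Equality holds in (3) at $w=z^k$, so $c^k+\sum_i\lambda_i^kX_i^\top p_i^k\in\mathcal N$. Consequently,

$$\frac{c^k}{M_k}+\sum_{i\in T}\frac{\lambda_i^k}{M_k}X_i^\top p_i^k\ \in\ \Big\{n-\sum_{i\notin T}\sigma_iX_i^\top y_i:\ n\in\mathcal N,\ y_i\in\mathbb R^{\mathcal S}_{\ge0}\Big\}.$$

The right-hand side is a fixed, finitely generated cone, so it contains the limit of the left-hand side. Hence there are vectors $y_i\ge0$ with

$$\sum_{i\in J}\lambda_i^*X_i^\top p_i^*+\sum_{i\notin T}\sigma_iX_i^\top y_i\in\mathcal N.$$

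For $i\notin T$, write $\sigma_iy_i=\lambda_i^*\widetilde p_i$ with $\lambda_i^*\in\mathbb R$ and $\widetilde p_i\in\Delta^{\mathcal S}$. If $y_i=0$, the choice of $\widetilde p_i$ is arbitrary. By the definition of $\mathcal N$, every $z^k$ maximizes over $Z$ the functional

$$\ell(w):=\sum_{i\in J\cup(\mathcal I\setminus T)}\lambda_i^*\langle\widetilde p_i,X_iw\rangle.$$

Since $X_iz^k=0$ outside $T$ and $z^k\in F(p^k)$,

$$\max_Z\ell=\ell(z^k)=\sum_{i\in J}\lambda_i^*\langle p_i^*-p_i^k,X_iz^k\rangle\longrightarrow0.$$

The maximum does not depend on $k$, so it equals zero. We conclude that

$$\ell\le0\text{ on }Z,\qquad\text{and}\qquad\sum_{i\in J}\lambda_i^*\langle p_i^*,X_iz^k\rangle=0\text{ for every }k. \tag{4}$$

**Step 3: Limit of the Maximizers** For $i\in T$, the vector $X_iz^k$ is nonzero and has mean zero under the positive distribution $p_i^k$. It therefore has both a positive and a negative entry. For $i\in J$, put $u_i^k:=\lambda_i^*X_iz^k$, and let

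$$\nu_k:=-\min_{i\in J,\ s'\in\mathcal S}u_i^k(s')>0.$$

Along a further subsequence, this minimum is attained at a fixed pair $(j,s^*)$.

Because $p^k\to p^*$, there are numbers $\theta_k\ge0$ with $\theta_k\to0$ and $p^*\le(1+\theta_k)p^k$ entrywise. For $i\in J$, the vector $u_i^k+\nu_k\mathbf 1$ is nonnegative, where $\mathbf 1$ is the all-ones vector. Thus

$$\langle p_i^*,u_i^k+\nu_k\mathbf 1\rangle\le(1+\theta_k)\langle p_i^k,u_i^k+\nu_k\mathbf 1\rangle=(1+\theta_k)\nu_k.$$

It follows that $\langle p_i^*,u_i^k\rangle\le\theta_k\nu_k$. By (4), these numbers sum to zero over $J$. Hence

$$|\langle p_i^*,u_i^k\rangle|\le|J|\,\theta_k\nu_k\qquad\text{for all }i\in J. \tag{5}$$

Let $Z'$ be the polytope of those $w\in Z$ for which each entry $(X_iw)(s')$ is either zero or has the sign of $(X_iz^k)(s')$. It contains every $z^k$. Consider the linear map

$$\Psi(w):=\Big(\big(\lambda_i^*\langle p_i^*,X_iw\rangle\big)_{i\in J},\ \lambda_j^*(X_jw)(s^*)\Big).$$

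By (5) and the choice of $(j,s^*)$, we have $\Psi(z^k)/\nu_k\to(0,-1)$. The cone generated by the polytope $\Psi(Z')$ is closed, so it contains this limit. Therefore some $\widetilde z\in Z'$ satisfies

$$\langle\widetilde p_i,X_i\widetilde z\rangle=0\text{ for all }i\in J,\qquad\lambda_j^*(X_j\widetilde z)(s^*)<0. \tag{6}$$

**Step 4: Contradiction** For $i\notin T$, the definition of $Z'$ gives $X_i\widetilde z=0$. For $i\in T\setminus J$, it gives that $X_i\widetilde z$ has a nonnegative entry and a nonpositive entry. For these rows we can thus choose $\widetilde p_i\in\Delta^{\mathcal S}$ with $\langle\widetilde p_i,X_i\widetilde z\rangle=0$. This completes the definition of $\widetilde p\in\mathcal P$, and $\widetilde z\in F(\widetilde p)$.

By (6), we can apply (B) to $\widetilde p$, $\widetilde z$, $j$, and $\sigma=-\operatorname{sign}(\lambda_j^*)$. The resulting $w\in Z$ satisfies

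$$\ell(w)=\lambda_j^*\langle\widetilde p_j,X_jw\rangle>0,$$

which contradicts (4). ∎

**Proof of Theorem 3.2.** Statement 3 implies statement 2, and statement 2 implies statement 1 by Lemma A.1. We now assume (B) and prove statement 3 with $L=3H\Lambda$.

**Step 1: Positive Models** Let $p,q$ be positive and differ only in row $j$. Put $p^t=p+t(q-p)$ and $\psi(t)=\varphi_c(p^t)$. By Lemma A.2, $\psi$ is continuous.

Fix $t<1$ and a multiplier $\lambda$ at $p^t$. Take $t_k\downarrow t$ along which the difference quotients of $\psi$ tend to their upper limit, and take maximizers $z^k\in F(p^{t_k})$. Along a subsequence, $z^k\to z\in F(p^t)$. By continuity of $\psi$, the point $z$ is a maximizer at $p^t$.

We have $\langle p_j^t,X_jz^k\rangle=-(t_k-t)\langle q_j-p_j,X_jz^k\rangle$, and $\langle p_i^t,X_iz^k\rangle=0$ for $i\ne j$. Inequality (3) with $w=z^k$ therefore gives

$$\frac{\psi(t_k)-\psi(t)}{t_k-t}\le\lambda_j\langle q_j-p_j,X_jz^k\rangle\longrightarrow\lambda_j\langle q_j-p_j,X_jz\rangle.$$

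If $X_jz=0$, the limit is zero. Otherwise, Lemma A.3 bounds it by $L\|q_j-p_j\|_1$.

A continuous function on $[0,1]$ whose upper right Dini derivative is everywhere at most $C$ increases by at most $C$. Hence $\varphi_c(q)-\varphi_c(p)\le L\|q_j-p_j\|_1$. Exchanging $p$ and $q$ and using (1) gives the same bound for $D(p,q)$. Changing one row at a time proves statement 3 for all positive models.

**Step 2: Boundary Models** Order the rows. Let $\mathcal P_n$ be the set of models whose rows after the first $n$ are positive. Step 1 proves the inequality on $\mathcal P_0$.

Suppose it holds on $\mathcal P_{n-1}$, and take $p,q\in\mathcal P_n$. In both models, mix row $n$ with the uniform distribution, with weight $t>0$. The resulting models lie in $\mathcal P_{n-1}$, so they satisfy the inequality. Lemma A.2 allows us to let $t\downarrow0$. By induction, the inequality holds on $\mathcal P_{|\mathcal I|}=\mathcal P$. ∎

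### A.2 Proofs of Section 4

**Proof of Theorem 4.2.**

**Step 1: Discontinuous Case** There are $\epsilon>0$ and $p^k\to p$ in $\mathcal M$ with $D(p,p^k)>2\epsilon$. Suppose that an algorithm is $(\epsilon,\delta)$-PAC with $\delta<1/2$. For some $n$, the event

$$E=\{\tau\le n,\ \mathcal H(\widehat{\mathcal R},\mathcal R_p)\le\epsilon\}$$

has $\mathbb P_p(E)>1/2$. This event depends on at most $n$ samples, so $q\mapsto\mathbb P_q(E)$ is continuous. Thus $\mathbb P_{p^k}(E)>1/2$ for large $k$. On $E$, the output is more than $\epsilon$ away from $\mathcal R_{p^k}$, a contradiction.

From now on, the map is continuous and nonconstant. By compactness of $\mathcal M$, we have $0<\eta(\epsilon)\le1$ for small $\epsilon$.

**Step 2: Upper Bound** Sample each row $n=\lceil\eta(\epsilon)^{-2}\log(2S^2AH/\delta)\rceil$ times. For $\mathcal P_{\rm hom}$, sample only the first stage and reuse its estimate at every stage. In both cases, the empirical model $\widehat p$ belongs to $\mathcal M$.

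By Lemma C.2 and a union bound, $\varrho(p,\widehat p)<\eta(\epsilon)$ with probability at least $1-\delta$. On this event, $D(p,\widehat p)\le\epsilon$.

**Step 3: Lower Bound** Take $p,q\in\mathcal M$ with $D(p,q)>4\epsilon$, and let $\bar p=(p+q)/2\in\mathcal M$. After possibly exchanging $p$ and $q$, we have $D(p,\bar p)>2\epsilon$. Bounding the KL divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(p_i,\bar p_i)\le\sum_{s':\,\bar p_i(s')>0}\frac{(p_i(s')-q_i(s'))^2}{2(p_i(s')+q_i(s'))}\le\sum_{s'}\Big(\sqrt{p_i(s')}-\sqrt{q_i(s')}\Big)^2\le S\varrho(p,q)^2.$$

Applying Lemma C.1 and letting $\varrho(p,q)$ approach $\eta(4\epsilon)$ completes the proof of (2).

**Step 4: Form of the Modulus** The value functions are polynomial in $(p,r)$. The graph of $\eta$ is therefore defined by a first-order formula in polynomial inequalities. Lemma C.3 gives $\eta(\epsilon)=\Theta(\epsilon^{\alpha/2})$ for some rational $\alpha$.

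Positive models are dense in $\mathcal M$, so two of them satisfy $d:=D(p,q)>0$. Divide the segment between them into $n=\lfloor d/(2\epsilon)\rfloor$ equal pieces. By the triangle inequality, the endpoints of some piece have $D\ge2\epsilon$. They also have $\varrho=O(1/n)$, since all entries are bounded away from zero on the segment. Hence $\eta(\epsilon)=O(\epsilon)$ and $\alpha\ge2$.

Finally, $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$. So (2) shows that the exponent is $\alpha$. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 5.1.** Consider $\mathcal P$ first. If the bonus condition fails, Theorems 3.2 and 4.2 give exponent $\infty$.

If it holds, Theorem 3.2 and the inequality $|x-y|\le2|\sqrt x-\sqrt y|$ on $[0,1]$ give $D=O(\varrho)$. Either the feasible set is constant, or $\eta(\epsilon)=\Omega(\epsilon)$ and Theorem 4.2 gives exponent $2$.

The class $\{0\}$ has exponent $0$, the class of Proposition 5.2 has exponent $2$, and state-only rewards have exponent $\infty$.

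For $H=2$ we have $\mathcal P_{\rm hom}=\mathcal P$, so $0$ and $\infty$ also occur in the time-homogeneous case. By Theorem 4.2, it remains to realize the exponent $2m/b$.

**Step 1: Class Construction** Let $\mathcal S=\{0,1\}$, $\mathcal A=\{a_0,a_1\}$, and $H=2m+b+2$. The expert always plays $a_0$. For $(x,y)\in\mathbb R^2$, define the reward $r^{x,y}$ by

$$\begin{aligned}
&r_2(1,a_0)=y,\quad r_{2m+2}(1,a_0)=-y,\quad r_H(1,a_0)=x,&& r_h(s,a_0)=0\text{ otherwise},\\
&r_1(0,a_1)=-y,\quad r_H(0,a_1)=-y,\quad r_H(1,a_1)=y,&& r_h(s,a_1)=-4x\text{ otherwise}.
\end{aligned}$$

Then $\|r^{x,y}\|_\infty=\max\{4|x|,|y|\}$. Let $\mathcal C$ be the intersection of this plane of rewards with the cube.

**Step 2: Feasible Set Computation** For $p\in\mathcal P_{\rm hom}$, put

$$\mu:=p(1|1,a_0)-p(1|0,a_0),\qquad\beta:=p(1|0,a_1)-p(1|0,a_0).$$

Both numbers lie in $[-1,1]$. The differences $W_h:=V_h(1)-V_h(0)$ satisfy $W_H=x$ and $W_h=r_h(1,a_0)+\mu W_{h+1}$. Hence

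$$W_2=(1-\mu^{2m})y+\mu^{2m+b}x.$$

Optimality at stage $H$ is equivalent to $0\le y\le x$. Under this condition, $|W_h|\le3x$ for all $h$. Wherever $r_h(s,a_1)$ was defined to be $-4x$, we then have $Q_h(s,a_1)-V_h(s)\le-4x+x+3x=0$.

The only remaining constraint is at state $0$ and stage $1$. It reads $-y+\beta W_2\le0$, that is,

$$G\,y\ge\beta\mu^{2m+b}x,\qquad\text{where }G:=1-\beta+\beta\mu^{2m}. \tag{7}$$

Write $v=|\mu|^m$ and $t=\sqrt{1-\beta}$. We have $G=v^2+t^2(1-v^2)\ge v^2$. Moreover, $G\ge t^2$ if $\beta\ge0$, while $G\ge1\ge t^2/2$ if $\beta<0$. Thus

$$G\ge\max\{v^2,\ t^2/2\}. \tag{8}$$

For $\mu\ne0$, define $g:=\beta v^2/G\in[-1,1]$ and $f:=\mu^bg$. For $\mu=0$, set $f:=0$; in this case (7) follows from $y\ge0$. With $f^+=\max\{f,0\}\in[0,1]$, we obtain

$$\mathcal R_p=\{r^{x,y}:0\le x\le1/4,\ f^+(p)\,x\le y\le x\}.$$

We claim that

$$\tfrac15|f^+(p)-f^+(q)|\le D(p,q)\le\tfrac14|f^+(p)-f^+(q)|. \tag{9}$$

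Assume $f^+(p)\le f^+(q)$, so that $\mathcal R_q\subseteq\mathcal R_p$. The upper bound follows by increasing $y$ while keeping $x$ fixed. For the lower bound, suppose that $r^{x,y}\in\mathcal R_q$ is at distance $d$ from $r^{1/4,\,f^+(p)/4}\in\mathcal R_p$. Then $x\ge(1-d)/4$ and

$$f^+(p)/4+d\ \ge\ y\ \ge\ f^+(q)(1-d)/4\ \ge\ f^+(q)/4-d/4,$$

which proves (9).

**Step 3: Upper Bound on the Distance** Let $p,q\in\mathcal P_{\rm hom}$ and $\varrho=\varrho(p,q)\le1$. Their values of $\mu$ differ by at most $4\varrho$. Since $t^2=p(0|0,a_1)+p(1|0,a_0)$, the triangle inequality in $\mathbb R^2$ shows that their values of $t$ differ by at most $\sqrt2\varrho$.

Regard $f$ as a function of $(t,\mu)\in[0,\sqrt2]\times[-1,1]$. For $\mu\ne0$, differentiation and (8) give

$$|\partial_tg|=\frac{2tv^2}{G^2}\le\frac{2\sqrt2}{v},\qquad|\partial_\mu f|=|\mu|^{b-1}\,\big|bg+2mg(1-g)\big|\le5m.$$

Since $|f|\le|\mu|^b$, the function $f$ is continuous at $\mu=0$. It is therefore $5m$-Lipschitz in $\mu$, and changing $\mu$ moves $f$ by at most $20m\varrho$.

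Changing $t$ has no effect if $\mu=0$. Otherwise, since $b\le m$, it moves $f$ by at most

$$|\mu|^b\min\{2,\ 4\varrho/v\}\le4\,v^{b/m}(\varrho/v)^{b/m}=4\varrho^{b/m}.$$

By (9), $D(p,q)\le6m\,\varrho^{b/m}$. Consequently, $\eta(\epsilon)\ge(\epsilon/(6m))^{m/b}$.

**Step 4: Hard Instances** For $u\in(0,1]$, choose $p$ with

$$p(1|0,a_0)=0,\qquad p(1|1,a_0)=u,\qquad p(1|0,a_1)=1.$$

Let $q$ agree with $p$, except that $q(1|0,a_1)=1-u^{2m}$. Then $\varrho(p,q)=u^m$.

Both models have $\mu=u$. We have $g=1$ at $p$, and $g=(1-u^{2m})/(2-u^{2m})\in[0,1/2]$ at $q$. By (9), $D(p,q)\ge u^b/10$. Taking $u^b=11\epsilon$ gives $\eta(\epsilon)\le(11\epsilon)^{m/b}$ for $\epsilon\le1/11$.

Thus $\eta(\epsilon)=\Theta(\epsilon^{m/b})$, and Theorem 4.2 gives exponent $2m/b$. ∎

**Proof of Proposition 5.2.** The first feature strictly separates the expert, and the second is a nonconstant function of the state. By Example 3.3, the bonus condition holds, so the exponent is $0$ or $2$. The lower bound below excludes $0$.

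For $\xi\in[0,1/4]$, define a model $p^\xi$ whose transitions do not depend on the current state:

- At stages $h\le H-2$, action $a_0$ leads to state $1$ and action $a_1$ leads to state $2$.
- At stage $H-1$, state $3$ is reached with probability $1/2$ under $a_0$ and $1/2+\xi$ under $a_1$. Otherwise, the next state is $1$.

Then $V_h(2)-V_h(1)=2x_h$ and $V_h(3)-V_h(1)=y_h$. The optimality constraints are

$$x_h\ge2x_{h+1}\quad(h\le H-2),\qquad x_{H-1}\ge\xi y_H,\qquad x_H\ge0.$$

The reward with $y_H=1$ and all other parameters zero belongs to $\mathcal R_{p^0}$. A reward in $\mathcal R_{p^\xi}$ at distance $d$ from it satisfies

$$d\ge2x_1\ge2^{H-1}\xi y_H\ge2^{H-1}\xi(1-d).$$

With $\xi=2^{3-H}\epsilon$, this gives $D(p^0,p^\xi)\ge4\epsilon/(1+4\epsilon)>2\epsilon$. Every row satisfies

$$\mathrm{KL}(p_i^0,p_i^\xi)\le-\tfrac12\log(1-4\xi^2)\le4\xi^2=4^{4-H}\epsilon^2.$$

Lemma C.1 completes the proof. ∎

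## B. Examples of Section 3.3

Consider the model in which every row is uniform. In this model, the expert is optimal exactly when it is *greedy*, meaning that every action it plays at $(s,h)$ maximizes $r_h(s,\cdot)$.

For each $h<H$, all three classes contain a state-only reward that is nonconstant at stage $h+1$. This reward is feasible, and its value function $V_{h+1}$ is nonconstant. The bonus condition therefore implies:

> **(G)** For every row $j$, the expert is greedy for $r+\kappa\mathbf 1_j$ for some $r\in\mathcal C$ and $\kappa>0$.

**Proof of Example 3.1.** Let $a$ be played at $(s,1)$, and take $a'\ne a$. Adding a bonus at $(s,a',1)$ to a state-only reward makes $a'$ strictly better than $a$. Hence (G) fails. ∎

**Proof of Example 3.2.** Suppose that the expert is not both deterministic and time-homogeneous. Since $H\ge2$, there are a state $s$, stages $h<h'$, and distinct actions $a,a'$ played at $(s,h)$ and $(s,h')$, respectively. Condition (G) at $(s,a',h)$ would give

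$$r(s,a)\ge r(s,a')+\kappa\ge r(s,a)+\kappa,$$

which is impossible.

Conversely, suppose that the expert is deterministic and time-homogeneous, and take $r'(s,a)=\mathbb 1\{a=\pi^E(s)\}$. Under every model, each non-expert action has $Q_h(s,a)=V_h(s)-1$. Adding $\pm\frac12\mathbf 1_j$ changes every value by at most $1/2$, so the expert remains optimal. ∎

**Proof of Example 3.3.** Assume the bonus condition and fix $h<H$. For each pair $(s,a)$ with $a\ne\pi_h^E(s)$, condition (G) provides an element of $\mathcal L_h$ for which the expert's actions are greedy and $a$ is strictly worse at $s$. The sum of these elements is a strict separator.

Conversely, given strict separators $g_h$, set $r'_h=\omega^hg_h$ for $h<H$ and $r'_H=0$. For small $\omega>0$, this reward lies in $\mathcal C$. At stage $h<H$, its immediate gaps are of order $\omega^h$, while all later rewards contribute $O(\omega^{h+1})$ under every model. For small $\omega$, every non-expert action before stage $H$ is therefore strictly suboptimal.

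A sufficiently small bonus or penalty at any row preserves these strict inequalities and does not affect stage $H$. Hence the bonus condition holds. ∎

## C. Technical Lemmas

The following facts are standard.

**Lemma C.1 (Two-Point Bound).** *Let $p,q\in\mathcal M$ satisfy $D(p,q)>2\epsilon$ and $\mathrm{KL}(p_i,q_i)\le K<\infty$ for all rows $i$. Then every $(\epsilon,\delta)$-PAC algorithm has $\mathbb E_p[\tau]\ge K^{-1}\log(1/(4\delta))$.*

*Proof.* We may assume $\mathbb E_p[\tau]<\infty$. By the chain rule, the divergence between the laws of the stopped experiment under $p$ and $q$ is at most $K\,\mathbb E_p[\tau]$. Let $E=\{\mathcal H(\widehat{\mathcal R},\mathcal R_p)\le\epsilon\}$. The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) gives

$$2\delta\ge\mathbb P_p(E^c)+\mathbb P_q(E)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_p,\mathbb P_q)}\ge\tfrac12e^{-K\mathbb E_p[\tau]}.$$

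Taking logarithms proves the claim. ∎

**Lemma C.2 (Square-Root Concentration).** *If $\widehat x$ is the mean of $n$ independent Bernoulli$(x)$ variables and $t>0$, then $\mathbb P(|\sqrt{\widehat x}-\sqrt x|\ge t)\le2e^{-nt^2}$.*

*Proof.* Chernoff's inequality bounds the probability of the tail beyond $y$ by $e^{-n\,\mathrm{kl}(y,x)}$, where $\mathrm{kl}$ is the Bernoulli KL divergence. The KL divergence dominates the squared Hellinger distance, so $\mathrm{kl}(y,x)\ge(\sqrt y-\sqrt x)^2$. Adding the two tails gives the result. ∎

**Lemma C.3 (Tarski–Seidenberg and Puiseux; Basu et al., 2006, Chapters 2–3).** *Let $\eta:(0,\epsilon_0)\to(0,\infty)$ have a graph defined by a first-order formula built from polynomial inequalities with real coefficients. Then there are $c>0$ and $k\in\mathbb Q$ such that $\eta(\epsilon)/\epsilon^k\to c$ as $\epsilon\downarrow0$.*
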